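# When Can the Choice Based Linear Program for Network Revenue Management Be Randomized?

Claude

*Autonomous unpublished manuscript*

(Research Paper)

## Abstract

Under independent demands, a linear program with sampled demands bounds the optimal expected revenue from above, improves on the deterministic linear program, and errs by at most a constant. We ask for which choice models sampling can be this accurate. Demand is stationary throughout.

We first consider common recapture models, which include the multinomial logit model and independent demands. We construct a randomized linear program whose value lies between the optimal revenue and the choice based deterministic linear program. It exceeds the optimal revenue by at most a constant that does not depend on the capacities or the horizon. No nondegeneracy is assumed.

We then consider arbitrary choice models, with capacities proportional to the horizon $\tau$, and study the approach of fixing an optimal offer plan, sampling the choices and reoptimizing. Its error is $o(\sqrt\tau)$ on all networks, including those that also carry independent demands, if and only if the model satisfies a variance ordering condition. When the condition fails, there is a network on which every policy that commits to a plan loses order $\sqrt\tau$. Among logit models with disjoint consideration sets, and among Markov chain models with positive transition probabilities and at least four itineraries, only the common recapture models satisfy the condition.

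*Keywords.* network revenue management, customer choice behavior, randomized linear program, upper bounds, regret.

---

Capacity control on an airline network is a dynamic program that is too large to solve, so both policies and performance bounds usually come from linear programs. A deterministic linear program replaces demand by its mean. Over $\tau$ time periods, this can misstate the optimal revenue by order $\sqrt\tau$.

How far this error can be removed depends on the demand model. When each customer wants a fixed itinerary, Talluri and van Ryzin (1999) solve the linear program with sampled demands and average the results. Their value lies between the optimal revenue and the deterministic bound. It is now known to be within a constant of the optimal revenue; see Arlotto and Gurvich (2019), Bumpensanti and Wang (2020) and Vera and Banerjee (2021).

When customers choose among the offered itineraries, there is no demand to sample until the offers are specified. Kunnumkal and Topaloglu (2010) propose to compute the offers from a deterministic approximation, fix them, and sample the choices that they generate. Their analysis concerns the deterministic stage, whose value is correct to first order but is not an upper bound. It leaves open whether a sampled program can play the role that it plays under independent demands, and whether anything is lost by fixing the offers first.

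In this paper, we show that the answers depend on where customers go when an itinerary is closed. If all recaptured customers are redistributed in the same way, then the guarantees from the independent demand setting can be restored. If they are not, then two plans with the same deterministic revenue can place risk on different parts of the network, and the airline can gain by choosing between them after seeing early sales.

The closest earlier work is Li, Wang and Zhang (2026). For the multinomial logit model, they obtain constant regret without the nondegeneracy assumption of Jasin and Kumar (2012). They observe that tied plans can differ in variance, and they break ties in favor of more sales. They also show that the deterministic linear program and the random linear program of Vera, Banerjee and Gurvich (2021) can both be loose by order $\sqrt\tau$, and they give a Gaussian approximation with constant error. Our tie breaking follows their idea, and constant regret for the multinomial logit model is their result. What we add is a sampled upper bound with constant error, a larger class of models, and a converse.

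We also draw on the following work. The choice based deterministic linear program is studied by Liu and van Ryzin (2008), and Talluri (2010) randomizes a related concave program. Our sampled program builds on the sales based formulations of Gallego, Ratliff and Shebalov (2015) and Feldman and Topaloglu (2017). The view of logit choice as repeated requests comes from the Markov chain model of Blanchet, Gallego and Goyal (2016). Our regret analysis uses the compensated coupling and the one half threshold of Vera and Banerjee (2021). Controlling the variance of a random walk is the mechanism behind the central limit theorem of Peng (2008).

We make three contributions. 1) For common recapture models, we give a randomized linear program that is an upper bound, is at least as tight as the deterministic bound, and has bounded error (Theorem 1). 2) We characterize the choice models for which a fixed plan is accurate to $o(\sqrt\tau)$ on all networks, allowing additional itineraries with independent demands (Theorem 2). 3) We show that these two classes coincide within the two families named in the abstract (Corollary 1). In particular, the model of Kunnumkal and Topaloglu (2010) admits a fixed plan on all networks exactly when at most one segment considers several itineraries.

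Section 1 sets up the problem. Section 2 describes the deterministic linear program and its randomization with a fixed plan. Section 3 treats common recapture models. Section 4 proves the characterization, and Section 5 applies it.

## 1 PROBLEM FORMULATION

The itineraries are $\mathcal J=\{1,\dots,n\}$. Itinerary $j$ has fare $r_j\ge0$ and consumes the vector $a_j\ge 0$ of leg capacities, whose entries may be any real numbers. The matrix $A$ has columns $a_j$, and $\bar r=\max_j r_j>0$.

There is one customer in each time period. If we offer $S\subset\mathcal J$, then she buys $j$ with probability $P_j(S)$, which is zero for $j\notin S$. The index $0$ stands for no purchase, with $r_0=0$ and $a_0=0$. Vectors such as $P(S)\in\mathbb R^n$ omit this index. We write $e_j$ for the unit vectors and set $e_0=0$.

With capacities $x$ and $t$ periods to go, the optimal expected revenue satisfies

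$$V(x,t)=\max_{S:\,a_j\le x\ \forall j\in S}\ \sum_{j\in\mathcal J\cup\{0\}}P_j(S)\,[r_j+V(x-a_j,t-1)],\qquad V(\cdot,0)=0 .$$

The initial state is $(c,\tau)$. The *regret* of a policy is $V(c,\tau)$ minus its expected revenue. The letter $C$ denotes positive constants that may change from line to line. They depend on the network, the fares and the choice model, but not on the horizon.

An *extension* of a choice model adds itineraries with independent demands. With a fixed positive probability, the customer follows the original model. Otherwise she requests one of the new itineraries, with fixed positive probabilities, or nothing. She leaves if her request is not offered.

## 2 CHOICE BASED DETERMINISTIC LINEAR PROGRAM

Let $\mathcal P$ be the convex hull of the vectors $P(S)$. We call $y\in\mathcal P$ a *plan*. By randomizing the offer set, we can make a customer buy $j$ with probability $y_j$. The choice based deterministic linear program and its dual are

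$$\Phi(x,t)=\max\{t\,r\cdot y:\ y\in\mathcal P,\ tAy\le x\}=\min_{\pi\ge0}\{\pi\cdot x+t\sigma(\pi)\},\tag{1}$$

where $\sigma(\pi)=\max_{y\in\mathcal P}(r-A^\top\pi)\cdot y$. It is well known that $V\le\Phi$.

For asymptotic statements, we fix $\bar c$ with positive entries, put $c=\tau\bar c$ and let $\tau\to\infty$. Constants may then also depend on $\bar c$. Let $Z=\Phi(\bar c,1)$, and let $\mathcal Y$ and $\mathcal D$ be the polytopes of optimal plans and optimal dual solutions at $(\bar c,1)$.

Kunnumkal and Topaloglu (2010) cap the sales of each itinerary at its sampled demand. We use a version of their method that lets the offer frequencies react to the sample. Let $D^y$ be the demand vector of $\tau$ customers under plan $y$. We charge its deviation from the mean to the capacities, solve (1) again, and select the best optimal plan:

$$Z_{FIX}(\tau)=\max_{y\in\mathcal Y}\ \mathbb E\,\Phi\big([c-A(D^y-\tau y)]^+,\tau\big).\tag{2}$$

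This quantity has an operational meaning. Let $S_u$ be the set offered in period $u$, and let $\bar y=\frac1\tau\sum_u P(S_u)$. A sequence of policies, one for each $\tau$, is *committed* if $\bar y$ converges in probability to a nonrandom vector. For example, a policy is committed if it follows one plan in all but $o(\tau)$ periods. We show in Section 4 that the best committed policies earn $Z_{FIX}(\tau)+o(\sqrt\tau)$.

## 3 RANDOMIZED LINEAR PROGRAM

In this section, the capacities and the horizon are arbitrary, and the constants depend on neither. We work with the following class of choice models.

**Assumption 1 (common recapture)** *There are a set $\mathcal R\subset\mathcal J$ and distributions $\lambda$ and $v$ on $\mathcal J\cup\{0\}$, with $\lambda_j>0$ for all $j\in\mathcal J$ and $v_0>0$. A customer draws her first request from $\lambda$. If the requested itinerary is offered, then she buys it. If it belongs to $\mathcal R$ and is not offered, then she draws a new request from $v$ and proceeds in the same way. In all other cases, she leaves.*

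We call each draw from $v$ a *recapture*. The multinomial logit model has $\lambda=v$ and $\mathcal R=\mathcal J$. Independent demands have $\mathcal R=\emptyset$. The class is closed under extensions.

Suppose that there are $d_j\ge 0$ requests for itinerary $j$, and that $s$ recaptures have taken place. Each recapture must be matched by an unsold request in $\mathcal R$. This leads to the linear program

$$L_x(d,s)=\max\Big\{r\cdot q-\bar r\Big[s-\sum_{j\in\mathcal R}(d_j-q_j)\Big]^+:\ Aq\le x,\ 0\le q\le d\Big\}.$$

Letting $g_j(\pi,\gamma)=\max\{r_j-a_j\cdot\pi,\ \gamma\mathbf 1(j\in\mathcal R)\}$, duality gives

$$L_x(d,s)=\min_{\pi\ge0,\ 0\le\gamma\le\bar r}\{\pi\cdot x+d\cdot g(\pi,\gamma)-\gamma s\}.\tag{3}$$

The minimum is attained in a finite set of pairs $(\pi,\gamma)$ that does not depend on $(x,d,s)$, and $0\le g_j\le\bar r$. We use three consequences.

- $L_x$ is concave in $(d,s)$, and $|L_x(d,s)-L_x(d',s)|\le\bar r\|d-d'\|_1$. One additional recapture, together with its request, changes $L_x$ by at most $\bar r$.
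- The slopes of the concave function $z\mapsto L_x(d+zv,s+z)$ lie in a fixed finite subset of $[-\bar r,\bar r]$. Hence there is $\delta>0$ such that every positive slope is at least $\delta$.
- The slope is negative once $s+z>\sum_{j\in\mathcal R}(d_j+zv_j)$, because $\gamma=\bar r$ is then optimal and $v_0>0$.

A sample consists of the first requests of $t$ customers and an independent stream of recaptures. Let $d(s)$ count the first requests together with the first $s$ recaptures. Define

$$\varphi_s(z)=L_x(d(s)+zv,\,s+z),\qquad L_s=\varphi_s(0),\qquad U_s=\max_{z\ge0}\varphi_s(z).$$

Thus $U_s$ is a linear program in which $s$ recaptures are sampled and any further ones take their expected values. We keep sampling recaptures as long as

$$\varphi_s(k)-\varphi_s(0)>\bar r\sqrt{nk}\quad\text{for some integer }k\ge1.\tag{4}$$

Only finitely many $k$ need to be checked, by the third property above. Let $\nu_1$ be the first $s$ at which (4) fails. Our randomized linear program is

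$$Z_{RLP}(x,t)=\mathbb E\,U_{\nu_1}.$$

When $\mathcal R=\emptyset$, we have $\nu_1=0$ and recover the bound of Talluri and van Ryzin (1999).

Stopping times below refer to the filtration that reveals all first requests at $s=0$ and then one recapture at a time. Let $\nu_0$ be the first $s$ with $U_s=L_s$, so that $\nu_1\le\nu_0$. We have $U_s=L_s$ as soon as $t+1$ recaptures have fallen outside $\mathcal R$. Hence $\mathbb E\nu_0\le(t+1)/v_0$.

**Lemma 1** *Under Assumption 1, $U_s$ is a supermartingale with bounded increments, and $Z_{RLP}(x,t)\le\Phi(x,t)$.*

**Proof:** The function $U(d,s)=\max_{z\ge0}L_x(d+zv,s+z)$ is concave, and one recapture changes it by at most $\bar r$. By Jensen's inequality, the conditional mean of $U_{s+1}$ is at most $U(d(s)+v,s+1)$, which is at most $U_s$. Optional stopping and Jensen's inequality now give $Z_{RLP}\le\mathbb EU_0\le U(t\lambda,0)$.

Fix $\pi\ge0$. The map $\gamma\mapsto v\cdot g(\pi,\gamma)$ is a contraction of $[0,\bar r]$. Let $\gamma$ be its fixed point. Using this pair in (3) shows that $U(t\lambda,0)\le\pi\cdot x+t\lambda\cdot g$.

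Suppose that we offer $S=\{j:r_j-a_j\cdot\pi\ge\gamma\mathbf 1(j\in\mathcal R)\}$ and use the fares $r-A^\top\pi$. The expected revenue from a customer whose current request is $j$ is then $g_j$. Hence $\lambda\cdot g\le\sigma(\pi)$, and the result follows from (1). $\square$

Let $B(x,t)=\sup_\nu\mathbb EL_\nu$, where the supremum is over stopping times with finite mean. This is the revenue of a seller who must decide online when to stop the recaptures, but allocates the seats afterwards.

**Lemma 2** *Under Assumption 1, the supremum is attained by a stopping time $\nu^*$ with $\nu_1\le\nu^*\le\nu_0$. Furthermore, $V\le B\le Z_{RLP}\le B+C$.*

**Proof:** We have $L_s\le U_s$, with equality at $\nu_0$. By Lemma 1, replacing $\nu$ with $\min\{\nu,\nu_0\}$ does not lower $\mathbb EL_\nu$. The process stopped at $\nu_0$ has an integrable supremum in absolute value, so an optimal $\nu^*\le\nu_0$ exists; see Chow, Robbins and Siegmund (1971).

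The counts from $k$ recaptures differ from $kv$ by at most $\sum_j\sqrt{kv_j}\le\sqrt{nk}$ in expected $\ell_1$ norm. The conditional mean of $L_{s+k}$ is therefore at least $\varphi_s(k)-\bar r\sqrt{nk}$. Whenever (4) holds, continuing for $k$ steps is strictly better than stopping. Thus $\nu^*\ge\nu_1$, and $B\le\mathbb EU_{\nu^*}\le\mathbb EU_{\nu_1}=Z_{RLP}$.

Next, run an optimal policy on the sample, taking recaptures from the stream as they are needed. The total number $\nu$ of recaptures is a stopping time with finite mean. It equals the number of unsold requests in $\mathcal R$. The sales are therefore feasible for $L_\nu$ with no penalty, which gives $V\le B$.

Finally, let $k$ be the integer part of the smallest maximizer of $\varphi_{\nu_1}$. Then $\delta k\le\varphi_{\nu_1}(k)-\varphi_{\nu_1}(0)\le\bar r\sqrt{nk}$. It follows that $U_{\nu_1}-L_{\nu_1}\le n\bar r^2/\delta+\bar r$. Since $\mathbb EL_{\nu_1}\le B$, we obtain $Z_{RLP}\le B+C$. $\square$

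We now give a policy that nearly earns $B$. In state $(x,t)$, let $\hat z$ be the smallest maximizer of

$$\psi(z)=L_x(t\lambda+zv,z)$$

over $z\ge0$, and note that $\hat z\le t/v_0$. Put $\hat d=t\lambda+\hat zv$, and let $\hat q$ solve $L_x(\hat d,\hat z)$. With $\lambda_*=\min_{j\in\mathcal J}\lambda_j$, the policy offers

$$S=\{j:\hat q_j\ge\hat d_j/2\}\tag{5}$$

if $t\ge2/\lambda_*$, and offers nothing otherwise. This is feasible, because $\hat q_j\ge1$ implies $a_j\le x$.

We need a result of Mangasarian and Shiau (1987). Consider a linear program with a fixed matrix and objective, and two right sides for which it is solvable. Every optimal solution for one of them is within a constant times their distance of some optimal solution for the other.

**Lemma 3** *Under Assumption 1, policy (5) earns at least $B(c,\tau)-C$.*

**Proof:** Define

$$\ell(x,t)=B(x,t)-\sum_{j\in\mathcal J\cup\{0\}}P_j(S)[r_j+B(x-a_j,t-1)].$$

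The shortfall of the policy relative to $B(c,\tau)$ is the expected sum of $\ell$ along its path. Since $0\le B(x,t)\le\bar rt$, it is enough to show that $\ell(x,t)\le Ce^{-t/C}$ for large $t$.

Offer $S$ to the first customer of the sample. Suppose that she uses the first $K$ recaptures, has request counts $d^1$, and buys $J\in\mathcal J\cup\{0\}$. Put $\mu=\max\{\nu^*,K\}$. Given her requests, the rest of the sample is a sample for $t-1$ customers, and $\mu-K$ is a stopping time for it. Letting $L'=L_{x-a_J}(d(\mu)-d^1,\mu-K)$, we get

$$\ell(x,t)\le\mathbb E[L_{\nu^*}-L_\mu]+\mathbb E[L_\mu-r_J-L'].\tag{6}$$

The first bracket is at most $\bar rK$. For the second, take a minimizer $(\pi,\gamma)$ for $L'$ from the finite set, and use it in (3) for $L_\mu$. This gives

$$L_\mu-r_J-L'\le\sum_{j\in S}d^1_j\,(g_j-r_j+a_j\cdot\pi)+\sum_{j\notin S}d^1_j\,(g_j-\gamma\mathbf 1(j\in\mathcal R))\le C(1+K).\tag{7}$$

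Fix a small $\epsilon\in(0,1)$, and let $\epsilon'=\min\{\epsilon,\lambda_*/2,\delta\epsilon/(8\bar r)\}$. Let $\mathcal E$ be the event that $K\le\epsilon t$ and

$$\|d(s)-t\lambda-sv\|_1\le\epsilon't\quad\text{for all }s\le t/v_0+t+1 .$$

The variable $K$ has a geometric tail. Together with Hoeffding's inequality, this shows that $\mathcal E$ fails with probability at most $Ce^{-t/C}$. By the Cauchy–Schwarz inequality, it suffices to show that both brackets in (6) are nonpositive on $\mathcal E$.

We first locate $\nu^*$ on $\mathcal E$. If $s\le\hat z-\epsilon t$ and $k=\lfloor\epsilon t\rfloor$, then

$$\varphi_s(k)-\varphi_s(0)\ge\psi(s+k)-\psi(s)-2\bar r\epsilon't\ge\delta k-\delta\epsilon t/4 .$$

So (4) holds for large $t$, and $\nu_1>\hat z-\epsilon t$.

Now take $s=\lceil\hat z+\epsilon t\rceil$ and put $\chi(z)=L_x(d(s)+(z-s)v,z)$ for $z\ge0$. The first argument is nonnegative, and $|\chi-\psi|\le\bar r\epsilon't$. If $\chi$ had a positive right slope at $s$, then concavity would give $\chi(s)-\chi(\hat z)\ge\delta\epsilon t$. This would imply $\psi(s)>\psi(\hat z)$, which is impossible. Hence $\nu_0\le s$.

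We conclude that $\nu^*$ and $\mu$ are both within $2\epsilon t+1$ of $\hat z$. The data of $L_{\nu^*}$ and of $L'$ are therefore within $C\epsilon t$ of $(x,\hat d,\hat z)$, where $C$ does not depend on $\epsilon$. For small $\epsilon$, each of these two programs has an optimal solution that sells at least $\lambda_*t/4$ requests for every $j\in S$ and leaves at least $\lambda_*t/4$ requests unsold for every $j\notin S$. We also take $\epsilon\le\lambda_*/4$.

Complementary slackness for $L'$ now makes every term in the sums in (7) vanish, so the second bracket is nonpositive. The first bracket is zero unless $K>\nu^*$. In that case $K\ge1$, so some $j\in\mathcal R$ is not offered. Our solution of $L_{\nu^*}$ then leaves at least $\lambda_*t/4\ge K$ requests in $\mathcal R$ unsold. It remains feasible for $L_K$ with no penalty, so $L_\mu\ge L_{\nu^*}$. $\square$

Combining the three lemmas gives our first main result.

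**Theorem 1** *Under Assumption 1, there is a constant $C$ such that, for all capacities and horizons,*

$$V(c,\tau)\le Z_{RLP}(c,\tau)\le\min\{\Phi(c,\tau),\ V(c,\tau)+C\}.$$

*Policy (5) earns at least $Z_{RLP}(c,\tau)-C$.*

## 4 ASYMPTOTIC OPTIMALITY OF FIXED PLANS

We now allow any choice model and use the scaling of Section 2. For a plan $y$ and $w\in\mathbb R^n$, let

$$\mathrm{Var}_y(w)=\sum_jy_jw_j^2-(w\cdot y)^2 .$$

For a face $F$ of $\mathcal P$, let $F^\perp$ be the space of vectors $w$ such that $w\cdot y$ is constant on $F$. A face is a set of plans that tie under some fares, and $F^\perp$ consists of the fare changes under which these plans continue to earn equal revenues.

**Definition 1** *A choice model is* ordered *if, for every face $F$ and all $y,y'\in F$, the form $\mathrm{Var}_y-\mathrm{Var}_{y'}$ is nonnegative on all of $F^\perp$ or nonpositive on all of $F^\perp$.*

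On $F^\perp$, this difference equals $Q_{y-y'}$, where $Q_d(w)=\sum_jd_jw_j^2$. In an ordered model, the forms $Q_d$ with $d$ parallel to $F$ therefore make up a linear space of semidefinite forms on $F^\perp$.

Such a space has dimension at most one. To see this, take nonzero forms $Q,Q'\ge0$ in it. The set of $\alpha\ge0$ with $Q-\alpha Q'\ge0$ and the set with $Q-\alpha Q'\le0$ are closed and nonempty, and they cover $[0,\infty)$. They must intersect, so $Q$ is a multiple of $Q'$.

Extensions of ordered models are ordered. The polytope of an extension is the product of a multiple of $\mathcal P$ and a box. A new coordinate that varies on a face is zero throughout the corresponding space $F^\perp$, so it does not contribute to $Q_d$.

Given an instance, choose $\pi^\circ$ in the relative interior of $\mathcal D$. Let $F$ be the face of $\mathcal P$ that maximizes $(r-A^\top\pi^\circ)\cdot y$, so that $\mathcal Y\subset F$. For $y\in F$, the function $\sigma(\pi)-(r-A^\top\pi)\cdot y$ is affine and nonnegative on $\mathcal D$, and it vanishes at $\pi^\circ$. It therefore vanishes on $\mathcal D$. Consequently,

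$$W=A^\top(\mathcal D-\pi^\circ)\subset F^\perp .$$

Put $H(\xi)=\max_{w\in W}w\cdot\xi$. This function is convex and Lipschitz, and it depends only on the projection of $\xi$ on $F^\perp$. If $\xi$ has mean zero, then $\mathbb EH(\xi)=\mathbb E\max_{\pi\in\mathcal D}\pi\cdot A\xi$. By linear programming sensitivity, there is $\epsilon>0$ such that

$$\Phi(t\bar c-A\xi,t)=tZ-\max_{\pi\in\mathcal D}\pi\cdot A\xi\qquad\text{whenever }\|\xi\|\le\epsilon t.\tag{8}$$

Let $J_u$ be the choice in period $u$. The next two lemmas identify $\mathbb EH$ as the revenue lost to randomness.

**Lemma 4** *Consider a rule that ignores the capacities and selects a plan $y_u\in\mathcal Y$ in each period, based on the earlier choices. Let $\xi=\sum_u(e_{J_u}-y_u)$. There is a feasible policy that earns at least $\tau Z-\mathbb EH(\xi)-o(\sqrt\tau)$. With probability tending to one, it follows the rule in all but $o(\tau)$ periods.*

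**Proof:** Fix $\eta>0$ and put $t=\lceil\eta\tau\rceil$. Follow the rule for $\tau-t$ periods, and let $\xi'$ be the corresponding partial sum. By Azuma's inequality, with failure probability exponentially small in $\tau$, all partial sums are small enough that (8) applies and the capacities stay above $t\bar c/2$. If this fails, stop selling.

Otherwise, the remaining capacity $x$ is at least $t\bar c-A\xi'$. Follow an optimal plan for $\Phi(x,t)$ until some itinerary becomes unavailable. Since $x\ge t\bar c/2$, the number of periods lost is at most a constant times one plus the largest deviation of sales from their mean. By Doob's inequality, this phase earns at least $\Phi(x,t)-C\sqrt t$, with $C$ independent of $\eta$.

By (8), the total revenue is at least $\tau Z-\mathbb EH(\xi')-C\sqrt t$. Also, $\mathbb E\|\xi-\xi'\|\le C\sqrt t$. Letting $\eta$ tend to zero slowly completes the proof. $\square$

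**Lemma 5** *Every policy earns at most $\tau Z-\mathbb EH(\xi)$, where $\xi=\sum_u(e_{J_u}-P(S_u))$. If it earns $\tau Z-O(\sqrt\tau)$, then the expected number of periods with $P(S_u)\notin F$ is $O(\sqrt\tau)$, and the distance from $\bar y$ to $\mathcal Y$ tends to zero in probability.*

**Proof:** Feasibility gives $\tau A\bar y\le\tau\bar c-A\xi$. For every $\pi\in\mathcal D$, it follows that

$$\tau\,r\cdot\bar y\le\tau Z-\pi\cdot A\xi-\sum_u\big[\sigma(\pi)-(r-A^\top\pi)\cdot P(S_u)\big].\tag{9}$$

The left side has the same mean as the revenue, and the brackets are nonnegative. Minimizing over $\pi$ and taking expectations proves the first claim.

At $\pi^\circ$, the bracket is bounded away from zero when $P(S_u)\notin F$. This proves the second claim. Finally, $\mathbb E\|\xi\|=O(\sqrt\tau)$. Hence (9) and the revenue assumption give $r\cdot\bar y\to Z$ in probability, while the violation of $A\bar y\le\bar c$ tends to zero. The last claim follows by compactness. $\square$

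Let $G_y$ be a centered Gaussian vector for which $w\cdot G_y$ has variance $\mathrm{Var}_y(w)$. Put $\kappa(y)=\mathbb EH(G_y)$ and $\kappa=\min_{y\in\mathcal Y}\kappa(y)$.

**Lemma 6** *We have $Z_{FIX}(\tau)=\tau Z-\kappa\sqrt\tau+o(\sqrt\tau)$. Some committed policy earns this amount up to $o(\sqrt\tau)$, and no committed policy earns more, up to $o(\sqrt\tau)$.*

**Proof:** By (8) and Hoeffding's inequality, the expectation in (2) is $\tau Z-\mathbb EH(D^y-\tau y)+o(1)$, uniformly in $y$. The central limit theorem applies along every convergent sequence of plans, and bounded second moments give convergence of the expectations. This proves the first claim. Lemma 4, applied to a constant rule, proves the second.

For the third claim, we may pass to a subsequence on which the committed policy earns $\tau Z-O(\sqrt\tau)$. By Lemma 5, the limit $y$ of $\bar y$ lies in $\mathcal Y$. Since $\mathrm{Var}_y(w)$ is affine in $y\in F$ for $w\in F^\perp$, the same lemma gives $\frac1\tau\sum_u\mathrm{Var}_{P(S_u)}(w)\to\mathrm{Var}_y(w)$ in probability.

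A martingale with bounded increments whose normalized conditional covariance has a nonrandom limit is asymptotically Gaussian; see Hall and Heyde (1980). Thus $\mathbb EH(\xi)/\sqrt\tau\to\kappa(y)\ge\kappa$, and Lemma 5 applies. $\square$

**Lemma 7** *If the choice model is ordered, then $V(c,\tau)\le Z_{FIX}(\tau)+o(\sqrt\tau)$.*

**Proof:** We work in $F^\perp$ and identify forms with covariance matrices. Because the model is ordered, we can write

$$\mathrm{Var}_y=\Sigma_0+h(y)\Sigma_1\qquad\text{for }y\in F .$$

Here $\Sigma_0$ and $\Sigma_1$ are positive semidefinite, and $h$ is affine with minimum zero on $F$. Let $y^*$ minimize $h$ on $\mathcal Y$, and put $h^*=h(y^*)$.

Consider an optimal policy, which earns $\tau Z-O(\sqrt\tau)$ by Lemma 6. Let $\xi_u$ be the projection on $F^\perp$ of its accumulated noise after $u$ periods. Let $\Gamma_u$ be the sum of $h(P(S_k))$ over the periods $k\le u$ with $P(S_k)\in F$. Lemma 5 gives $\mathbb E(\tau h^*-\Gamma_\tau)^+=o(\tau)$.

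Fix $\eta>0$ and define

$$f_u(\xi,\Gamma)=\mathbb EH(\xi+G),\qquad G\sim N\big(0,\ \eta\tau I+(\tau-u)\Sigma_0+(\tau h^*-\Gamma)^+\Sigma_1\big).$$

This function is convex in $\xi$. Its second derivatives are at most $C/\sqrt{\eta\tau}$, and its third derivatives are at most $C/(\eta\tau)$.

We use Lindeberg's replacement argument. In a period with $P(S_u)\in F$, the increment of $\xi_u$ is bounded, has conditional mean zero, and has conditional covariance $\Sigma_0+h\Sigma_1$, where $h=h(P(S_u))$. In the same period, the covariance of $G$ falls by $\Sigma_0+h'\Sigma_1$ for some $h'\in[0,h]$. Expand $f_u(\cdot,\Gamma_u)$ to second order around $\xi_{u-1}$, once for the true increment and once for the Gaussian that was removed. The conditional expected change in $f_u(\xi_u,\Gamma_u)$ is at least

$$\tfrac12(h-h')\,\mathrm{tr}(\Sigma_1\nabla^2f_u)-C/(\eta\tau)\ \ge\ -C/(\eta\tau).$$

In each of the other periods, it is at least $-C/\sqrt{\eta\tau}$. The expected number of such periods is $O(\sqrt\tau)$. For fixed $\eta$, we obtain $\mathbb Ef_\tau(\xi_\tau,\Gamma_\tau)\ge f_0(0,0)-O(1)$.

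Jensen's inequality gives $f_0(0,0)\ge\kappa(y^*)\sqrt\tau\ge\kappa\sqrt\tau$. On the other hand, $\mathbb Ef_\tau(\xi_\tau,\Gamma_\tau)\le\mathbb EH(\xi_\tau)+C\sqrt{\eta\tau}+o(\sqrt\tau)$. Since $\eta$ is arbitrary, the result follows from Lemmas 5 and 6. $\square$

**Lemma 8** *If the choice model is not ordered, then there are an instance on an extension of it and $\epsilon>0$ such that $V(c,\tau)\ge Z_{FIX}(\tau)+\epsilon\sqrt\tau$ for all large $\tau$. No extension is needed if Definition 1 fails on a face of dimension at least two. If the choice probabilities are rational, then an extension can be chosen so that every $a_j$ is a zero-one vector.*

**Proof:** There are a face $F$, a direction $d$ parallel to $F$, and $w^1,w^2\in F^\perp$ with $Q_d(w^1)>0>Q_d(w^2)$. If $F$ is an edge, add one itinerary with independent demand and replace $F$ by its product with the new interval. We may thus assume that $\dim F\ge2$.

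*The network.* The vector $d$ has entries of both signs, so it is orthogonal to a vector $b$ with positive entries. Since $F^\perp$ is a proper subspace of $d^\perp$, we can take $b\notin F^\perp$. Complete $b$ to a basis $b,u^1,\dots,u^k$ of $d^\perp$ modulo $F^\perp$. Put $u^\pm=(w^1\pm w^2)/2$.

Choose $y^\circ$ in the relative interior of $F$, and a vector $w^\circ$ whose maximizers over $\mathcal P$ are exactly $F$. The instance uses small constants $p,\zeta>0$ and a large constant $M$.

- For each $u\in\{u^+,u^-,u^1,\dots,u^k\}$, there are two *main* legs. Their rows of $A$ are $Mb+u$ and $Mb-u$. Their entries of $\bar c$ equal their consumption under $y^\circ$.
- There are two *side* legs, with rows $Mb+d$ and $Mb-d$. Their entries of $\bar c$ exceed their consumption under $y^\circ$ by $\zeta$.
- The fares are $r=w^\circ+Mpb$.

We choose $M$ last, so that all consumptions and fares are positive.

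*The optimal plans.* Let $\pi^\circ$ divide a total price of $p$ equally among the main legs. Then $r-A^\top\pi^\circ=w^\circ$, so $y^\circ$ and $\pi^\circ$ are optimal. By complementary slackness, $\mathcal Y$ consists of the plans in $F$ that fill the main legs and respect the side legs. Filling the main legs forces $y-y^\circ$ to be a multiple of $d$, and the side legs require $|d\cdot(y-y^\circ)|\le\zeta$. For small $\zeta$, the set $\mathcal Y$ is a segment in direction $d$ that lies in the relative interior of $F$.

*The optimal prices.* A vector $\pi\ge0$ is optimal exactly when it vanishes on the side legs and $y^\circ$ maximizes $(w^\circ-w)\cdot y$ over $\mathcal P$, where $w=A^\top(\pi-\pi^\circ)$. This requires $w\in F^\perp$. By our choice of basis, the total price must then be $p$, and the two legs of each $u^i$ must have equal prices. Hence $w=\alpha u^++\beta u^-$ with $|\alpha|+|\beta|\le p$.

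Conversely, if $p$ is small, then $w^\circ-w$ is maximized on $F$ for every such $w$, regardless of $M$. Therefore

$$H(\xi)=p\max\{|u^+\cdot\xi|,|u^-\cdot\xi|\}=\tfrac p2\big(|w^1\cdot\xi|+|w^2\cdot\xi|\big).$$

*The gain from switching.* Let $\alpha_i(y)=\mathrm{Var}_y(w^i)$. These functions are affine on $\mathcal Y$ and move in opposite directions. Since $\kappa(y)$ is a constant multiple of $\sqrt{\alpha_1(y)}+\sqrt{\alpha_2(y)}$, it is minimized at an endpoint $y^0$ of $\mathcal Y$. Let $y^1$ be the other endpoint. After relabeling, $\alpha_2(y^1)<\alpha_2(y^0)$.

The pair $(w^1\cdot G_{y^0},w^2\cdot G_{y^0})$ is nondegenerate. Otherwise, a nontrivial combination of $w^1$ and $w^2$ would have zero variance under $y^0$. Since $y^0$ is in the relative interior of $F$, it would have zero variance under every plan in $F$. One of $\alpha_1,\alpha_2$ would then be a nonnegative multiple of the other on $F$, which is false.

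Let $m(x,\alpha)=\mathbb E|x+\sqrt{\alpha/2}\,N|$, where $N$ is standard normal. Consider

$$\sum_{i=1}^2\big[m(x_i,\alpha_i(y^1))-m(x_i,\alpha_i(y^0))\big].\tag{10}$$

The first term tends to zero as $x_1\to\infty$, and the second is negative at $x_2=0$. So (10) is negative on some open rectangle $O$.

Use $y^0$ for the first half of the horizon, and let $\xi'$ be the noise in that half. In the second half, use $y^1$ if $(w^1\cdot\xi',w^2\cdot\xi')/\sqrt\tau\in O$, and use $y^0$ otherwise. Apply the central limit theorem to each half. The limit of $\mathbb EH(\xi)/\sqrt\tau$ equals $\kappa$ plus $p/2$ times the integral of (10) over $O$ against a nondegenerate Gaussian law. This limit is strictly below $\kappa$. Lemmas 4 and 6 give the stated gap.

*Zero-one consumption.* With rational probabilities, all of the vectors above can be taken rational. After rescaling the legs, $A$ is integral. Let the original customers arrive with a small probability $\theta$, and fix a small $\beta>0$. Replace leg $i$, whose largest entry is $M_i$, as follows.

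- Create $M_i$ copies, each with capacity $\beta$ per period. Itinerary $j$ uses $a_{ij}$ of them.
- Create a collector leg with capacity $M_i\beta-\theta\bar c_i$ per period.
- For each copy, add an independent itinerary that uses this copy and the collector. Its request probability is $2\beta$. Its fare $\rho$ exceeds every price in $\mathcal D$.

We choose $\beta$ and then $\theta$ so that the probabilities sum to at most one and $\theta(1+\bar c_i)<\beta$ for all $i$.

Take $y\in\mathcal Y$. Use the new itineraries to fill each collector, leaving equal slack on its copies. Each new itinerary then has sales strictly between zero and its demand. For $\pi\in\mathcal D$, this solution is complementary to prices $\pi_i$ on the copies and $\rho-\pi_i$ on the collector, so it is optimal.

Complementary slackness now shows that every optimal dual solution has this form, and that the optimal plans restrict to $\theta\mathcal Y$ on the original itineraries. Hence $H$ is unchanged. The two variances are still affine on the segment, move in opposite directions, and belong to a nondegenerate pair. The switching argument therefore applies as before. $\square$

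Lemmas 6, 7 and 8 give our second main result.

**Theorem 2** *Let the capacities be $\tau\bar c$, where $\bar c$ is fixed and positive. For any choice model, the following statements are equivalent.*

1. *The model is ordered.*
2. *On every instance of the model or of an extension, $V(c,\tau)-Z_{FIX}(\tau)=o(\sqrt\tau)$.*
3. *On every such instance, some committed policy has regret $o(\sqrt\tau)$.*

*If the model is not ordered, then on some such instance $Z_{FIX}$ falls below the optimal revenue by $\Omega(\sqrt\tau)$, and every committed policy has regret $\Omega(\sqrt\tau)$.*

The failure requires ties. If $\mathcal Y$ is a single point, then Lemma 5 shows that the optimal policies are committed, and (2) is accurate under any choice model. When there are ties, Theorem 2 shows that breaking them in advance can cost order $\sqrt\tau$, no matter how they are broken.

## 5 MARKOV CHAIN AND LOGIT MODELS

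In a Markov chain model, the first request is $j$ with probability $\lambda_j$. A customer whose request $j$ is not offered moves to $k\in\mathcal J\cup\{0\}$ with probability $\rho_{jk}$. We assume that $\lambda_j>0$ and $\rho_{j0}>0$ for all $j\in\mathcal J$. Removing self transitions does not affect the choices, so we take $\rho_{jj}=0$.

Common recapture models are of this form. So is the logit model with disjoint consideration sets, with positive arrival probabilities and preference weights, which Kunnumkal and Topaloglu (2010) use in their experiments. In that model, a customer redraws from the logit weights of her own segment.

For $k\notin S$, let $f^k$ be the distribution on $S\cup\{0\}$ of the final choice of a customer who starts at $k$ when $S$ is offered. Let $\mathrm{Var}_{f^k}$ be the corresponding variance form on $\mathbb R^S$.

**Lemma 9** *A Markov chain model is ordered if and only if, for every $S$, the forms $\mathrm{Var}_{f^k}$ with $k\notin S$ are multiples of one form. If this fails, then Definition 1 fails on a face of dimension two.*

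**Proof:** Given $w$, let $u$ solve $u_j=\max\{w_j,(\rho u)_j\}$ with $u_0=0$, as in Feldman and Topaloglu (2017). For any offer set $T$, the difference $\lambda\cdot u-w\cdot P(T)$ is the expected sum of nonnegative losses over the visits of the customer. The loss is $u_j-w_j$ for $j\in T$ and $u_j-(\rho u)_j$ for $j\notin T$.

Every itinerary is visited with positive probability. The maximizers of $w\cdot P(T)$ are therefore the sets with $S\subset T\subset S\cup\mathcal K$, where

$$S=\{j:w_j>(\rho u)_j\},\qquad\mathcal K=\{j:w_j=(\rho u)_j\}.$$

Every disjoint pair $(S,\mathcal K)$ arises in this way. To see this, take $w_j=1$ on $S$, $w_k=1-f^k_0$ on $\mathcal K$, and $w_j=-1$ elsewhere.

For such a set $T$, the Markov property gives

$$P(T)-P(S)=\sum_{k\in T\setminus S}P_k(T)\,(e_k-f^k).$$

The directions of the face $F$ are thus spanned by the independent vectors $e_k-f^k$ with $k\in\mathcal K$. The space $F^\perp$ is defined by $w_k=f^k\cdot w$ for $k\in\mathcal K$, which leaves $w$ free on $S$. On this space, $Q_{e_k-f^k}=-\mathrm{Var}_{f^k}$.

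If these forms are multiples of one form, then every $Q_d$ is semidefinite. If two of them are linearly independent, take $\mathcal K$ to be that pair. The space of forms then has dimension two, so it contains an indefinite form. $\square$

**Corollary 1** *Every common recapture model is ordered. Conversely, an ordered model is a common recapture model in each of the following cases.*

1. *It is a Markov chain model with $n\ge4$ and $\rho_{jk}>0$ for all $k\ne j$.*
2. *It is a logit model with disjoint consideration sets. In this case, it is ordered exactly when at most one segment considers more than one itinerary.*

**Proof:** Under common recapture, $f^k$ is the same for all $k\in\mathcal R\setminus S$, and it is a point mass at $0$ for the other $k\notin S$. Lemma 9 gives the first claim.

In case 1, fix $k\ne l$ and let $S=\mathcal J\setminus\{k,l\}$. Both $f^k$ and $f^l$ have full support on $S\cup\{0\}$, which has at least three points. Their covariance matrices are proportional by Lemma 9. Comparing the entries off the diagonal, the products $f^k_if^k_j$ and $f^l_if^l_j$ have a constant ratio over all $i\ne j$. With three or more points, this forces $f^k=f^l$.

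Since $f^k_j=\rho_{kj}+\rho_{kl}f^l_j$, we get $\rho_{kj}=(1-\rho_{kl})f^k_j$ on $S\cup\{0\}$. The same holds with $k$ and $l$ exchanged. Rows $k$ and $l$ are therefore proportional on $S\cup\{0\}$. It follows that $\rho_{kj}/\rho_{k0}$ does not depend on $k\ne j$. Taking this ratio as $v_j/v_0$ gives a common recapture model with $\mathcal R=\mathcal J$.

In case 2, a segment with one itinerary generates independent demand. If at most one segment is larger, let $\mathcal R$ be its consideration set and let $v$ be its normalized logit weights. This gives Assumption 1.

Otherwise, let itineraries $1,2$ belong to one segment and $3,4$ to another, and take $S=\{1,3\}$. Then $\mathrm{Var}_{f^2}$ and $\mathrm{Var}_{f^4}$ are positive multiples of $w_1^2$ and $w_3^2$. By Lemma 9, the model is not ordered. $\square$

Within these two families, there is thus no intermediate case. Either Theorem 1 gives a randomized linear program with bounded error on every network, or there is a network on which fixing the plan costs order $\sqrt\tau$.

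The parallel flight experiments of Kunnumkal and Topaloglu (2010) use a choice model of the first kind. Their hub-and-spoke experiments use a model of the second kind, although we do not claim that the loss occurs on their particular networks.

Outside these families, ordered models need not have common recapture. For example, every model with two itineraries is ordered, because $F^\perp$ has dimension at most one whenever $F$ is not a vertex.

## 6 CONCLUSIONS

We studied when sampling can correct the choice based deterministic linear program. Under common recapture, sampling the first requests and a suitably stopped stream of recaptures gives an upper bound that is at least as tight as the deterministic one and has bounded error. For a general choice model, a plan can be fixed in advance on all networks, including those with additional independent demands, exactly when tied plans are ordered by variance.

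Our results assume stationary demand, and the constant in Theorem 1 can be large when plans are nearly tied. For ordered models without common recapture, we proved an error of $o(\sqrt\tau)$ only. Whether a bounded error is possible for all of them remains open.
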